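# Improving generalized splitting via Poisson clocks: near-minimum variance for positive Markov kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** For arbitrary invariant Markov kernels, the generalized splitting (GS) method of Botev and Kroese gives an unbiased estimator of a rare-event probability and an unbiased estimator of its variance. The variance itself may be huge. We show that replacing the branching by Poisson clocks keeps both unbiasedness properties, with the same inputs and the same expected effort, and adds two guarantees. If the kernels are reversible with nonnegative spectrum, the variance is at most twice that of every nonnegative black-box estimator that is unbiased for all reversible kernels and distributes its expected effort in the same way, GS included. If the kernels are reversible, the relative variance is bounded by the classical formula for independent levels in equilibrium, with each autocorrelation time increased by one. Both statements are non-asymptotic and need no spectral gap or irreducibility. The second fails by an exponential factor for GS and for every such estimator with a fixed polynomial budget. For non-reversible kernels, a variant satisfies a similar bound up to a squared logarithmic factor.

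**Keywords** Generalized splitting · Rare-event probability estimation · Unbiased estimator · Autocorrelation time · Information inequality · MCMC · Fixed effort · Sequential Monte Carlo

## 1 Introduction

Since Kahn and Harris (1951), splitting has been a standard way to estimate a small probability through a nested sequence of less rare events. Botev and Kroese (2012) adapted it to static problems of the form

$$\ell=\mathbb E_f[H(\mathbf X)],\qquad\text{in particular}\qquad \ell=\mathbb P_f(S(\mathbf X)\ge\gamma). \tag{1}$$

Their *Generalized Splitting* (GS) algorithm runs a Markov chain inside each level set of $S$. Their main result, Proposition 3.1 of that paper, states that the estimator of $\ell$ and the estimator of its variance are unbiased whenever each chain leaves the corresponding conditional distribution invariant. Later work obtained unbiasedness for adaptive levels in dynamic models (Bréhier et al. 2016) and for waste-free Sequential Monte Carlo (SMC) (Dau and Chopin 2022). It also gave unbiased variance estimators for SMC (Lee and Whiteley 2018) and sampling guarantees in terms of the moments of the GS output (Botev and L'Ecuyer 2020). These results leave open how small the variance can be made with given kernels and a given effort.

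This paper answers that question to within a factor of two for positive kernels, that is, reversible kernels with nonnegative spectrum. We study a *clock estimator*, which takes the levels, kernels and splitting factors of GS and has the following properties.

First, for arbitrary invariant kernels it satisfies both conclusions of the Botev–Kroese result, and its expected effort at every level equals that of GS.

Second, for reversible kernels,

$$\frac{\operatorname{Var}(\widehat\ell)}{\ell^2}\le\sum_{t=0}^{T-1}\frac{1-c_{t+1}}{c_{t+1}}\;\frac{1+\tau_t}{n_t}. \tag{2}$$

Here $T$ is the number of levels, $c_{t+1}$ is the conditional probability of the next level, $n_t$ is the expected effort at level $t$, and $\tau_t$ is the stationary autocorrelation time of one function, the indicator of the next level set. With $\tau_t$ in place of $1+\tau_t$, the right-hand side is the approximation of Au and Beck (2001), which treats the levels as uncorrelated and in equilibrium.

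Third, for positive kernels its variance is at most twice that of any nonnegative estimator that uses $f$ and the kernels as black boxes, is unbiased for all reversible kernels, and distributes its expected effort as GS does. So it never loses more than a factor of two to GS, and we show that it can gain a factor exponential in $T$. For Gibbs updates and for lazy reversible kernels, a version with state-dependent rates competes with estimators that distribute their effort arbitrarily.

Finally, for arbitrary invariant kernels, a variant satisfies a bound like (2) up to a squared logarithmic factor.

Most non-asymptotic guarantees for splitting and SMC assume that the kernels mix, globally or within modes (Cérou et al. 2011; Schweizer 2012). For reversible kernels with spectral gap $\delta$, Le Fay et al. (2026) show that waste-free SMC attains relative error $\varepsilon$ with probability $3/4$ in $O(T^3/(\delta\varepsilon^2))$ steps. When $c_t\ge1/2$ and the splitting factors are near their critical values, (2) gives relative *variance* $\varepsilon^2$ in $O(T^2\max_t\tau_t/\varepsilon^2)$ expected steps. One always has $\tau_t\le2/\delta$, and $\tau_t$ can be small when $\delta=0$. Their sampler, on the other hand, needs no splitting factors. The closest result that we know without a mixing assumption is that of Guo et al. (2026). They bound the error of the Jarzynski estimator for annealed Langevin diffusion by an action integral, which plays the role of the sum in (2). Their bound holds in probability. This distinction matters here, because we prove that the variance bound (2) is impossible for nonnegative unbiased black-box estimators with a fixed polynomial budget.

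Several ingredients are borrowed. Moving one point up and down through the levels is the idea of multicanonical sampling (Berg and Neuhaus 1992), simulated tempering (Geyer and Thompson 1995) and split sampling (Birge et al. 2012). The last of these papers also matches the sampling distribution to that of a product estimator. Speeding up time in the tails is studied by Bertazzi and Vasdekis (2025). The variational treatment of time averages comes from Kipnis and Varadhan (1986); see also Komorowski et al. (2012). Greenwood et al. (1998) derived asymptotic information bounds for Gibbs samplers, and found that a random sweep approximately doubles the variance when the components are weakly dependent. Our contributions are the finite-sample bound (2), the finite-sample comparison with adaptive unbiased estimators, and the separation from existing methods.

Section 2 recalls GS and computes its effort. Section 3 introduces the clock estimator and proves (2). Section 4 compares it with other unbiased estimators. Section 5 shows that fixed splitting and fixed effort methods do not satisfy (2), and Sect. 6 treats non-reversible kernels. The main results are Propositions 3.2 and 4.1.

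## 2 Generalized splitting and its simulation effort

Let $f$ be a probability distribution on a standard Borel space $\mathcal X$. We write $f(\varphi)=\int\varphi\,df$, and use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(f)$. Fix $T\ge2$ and levels $-\infty=\gamma_0<\gamma_1<\dots<\gamma_T=\gamma$, and put

$$A_t=\{S\ge\gamma_t\},\qquad \ell_t=f(A_t),\qquad f_t=f(\cdot\mid A_t),\qquad c_t=\ell_t/\ell_{t-1}.$$

We assume $0<c_t<1$. The rare-event probability is $\ell=\ell_T$.

For $1\le t<T$, let $K_t$ be a Markov kernel on $A_t$ that leaves $f_t$ invariant. Extend it by letting points outside $A_t$ stay where they are, so that it also leaves $f$ invariant. A draw from $f$ or from $K_t(x,\cdot)$ with $x\in A_t$ is a *call*, and the *effort* is the number of calls.

A kernel $K$ is *positive* if it is reversible and $\langle\varphi,K\varphi\rangle\ge0$ for all $\varphi$. A single Gibbs update is an orthogonal projection, so it is positive. So are mixtures of such updates, such as the random-scan Gibbs sampler and Hit-and-Run, and so is any reversible kernel with $K(x,\{x\})\ge1/2$.

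The GS algorithm takes rough estimates $\varrho_t$ of the $c_t$. It draws $n$ points from $f$ and retains those in $A_1$. (In the notation of Botev and Kroese, $n=N_0/\varrho_1$.) For $t=1,\dots,T-1$, each point retained at level $t$ starts a $K_t$-chain whose length is an independent random variable with mean $1/\varrho_{t+1}$. The new states that lie in $A_{t+1}$ are retained at level $t+1$. With

$$r_0=1,\qquad r_t=(\varrho_2\cdots\varrho_{t+1})^{-1}, \tag{3}$$

the estimator is $\widehat\ell_{\rm GS}=N_T/(nr_{T-1})$, where $N_T$ is the number of points retained at level $T$.

By invariance and induction, the points retained at level $t$ have mean measure $nr_{t-1}f(\cdot\cap A_t)$. Consequently $\widehat\ell_{\rm GS}$ is unbiased, and

$$\mathbb E[\text{number of calls to }K_t\text{ from points of }B]=n\,r_t\,f(B\cap A_t). \tag{4}$$

The expected effort at level $t$ is thus $n_t=nr_t\ell_t$, where $n_0=n$ counts the draws from $f$.

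To define the autocorrelation times, let

$$g_t=I_{A_{t+1}}/c_{t+1}-1,\qquad v_t=f_t(g_t^2)=(1-c_{t+1})/c_{t+1},$$

and note that $f_t(g_t)=0$. For a $K_t$-chain $(Y_k)$ with $Y_0\sim f_t$, put

$$\tau_t(m)=\frac1{m\,v_t}\operatorname{Var}\Big(\sum_{k=0}^{m-1}g_t(Y_k)\Big),\qquad \tau_t^*=\sup_m\tau_t(m).$$

If $K_t$ is reversible and $\mu_t$ is the spectral measure of $g_t$ in $L^2(f_t)$, then $\tau_t=\lim_m\tau_t(m)$ exists in $[0,\infty]$ and (Kipnis and Varadhan 1986)

$$v_t\tau_t=\int\frac{1+\lambda}{1-\lambda}\,\mu_t(d\lambda). \tag{5}$$

Draws from $f$ are independent, so we set $\tau_0=\tau_0^*=1$.

## 3 Splitting via Poisson clocks

It is useful to state the algorithm for any $H\ge0$ in $L^2(f)$ and any finite family of triples $(A_j,K_j,r_j)$. Here $K_j$ is an $f$-invariant kernel that maps $A_j$ into itself and fixes all other points, and $r_j>0$. The *GS setting* is the family $(A_t,K_t,r_t)_{1\le t<T}$ of Sect. 2, with $H=I_{A_T}$.

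**Algorithm 3.1** (Clock algorithm for estimating $\ell=f(H)$) Fix $n\ge2$ and perform Steps 1–3 independently for $i=1,\dots,n$.

1. *Initialization.* Draw $\mathbf X\sim f$, and set $u=0$ and $O_i=0$.
2. *Waiting.* Let $R=\sum_j r_jI\{\mathbf X\in A_j\}$. Draw $E$ from the exponential distribution with rate $R$, with $E=\infty$ if $R=0$. Add $H(\mathbf X)\min\{E,1-u\}$ to $O_i$, and then add $E$ to $u$. If $u\ge1$, path $i$ is complete.
3. *Markov chain move.* Choose $j$ with probability $r_jI\{\mathbf X\in A_j\}/R$. Replace $\mathbf X$ by a draw from $K_j(\mathbf X,\cdot)$ and return to Step 2.
4. *Final estimator.* When all paths are complete, output

$$\widehat\ell=\frac1n\sum_{i=1}^nO_i,\qquad \widehat{\operatorname{Var}}=\frac1{n(n-1)}\sum_{i=1}^n(O_i-\widehat\ell)^2. \tag{6}$$

In GS, a chain that reaches a higher level triggers a burst of work there, and then resumes from the stored point. A clock path does a similar burst, but resumes from wherever the burst has left it. A point that is hard to leave is therefore not restored again and again.

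The variance is governed by the Dirichlet forms

$$\mathcal E_j(\varphi)=\langle\varphi,(I-K_j)\varphi\rangle=\frac12\iint f(dx)K_j(x,dy)\big(\varphi(y)-\varphi(x)\big)^2,\qquad \mathcal E=\sum_jr_j\mathcal E_j,$$

through the quantity

$$V=\sup_{\varphi\in L^2(f)}\big\{2\operatorname{Cov}_f(H,\varphi)-\operatorname{Var}_f(\varphi)-\mathcal E(\varphi)\big\}. \tag{7}$$

**Proposition 3.1** (Unbiasedness, effort and variance) *For arbitrary invariant kernels, the estimators in* (6) *are unbiased for $\ell$ and $\operatorname{Var}(\widehat\ell)$. The expected number of calls to $K_j$ from points of $B$ is $nr_jf(B\cap A_j)$, as in* (4), *and $\operatorname{Var}(\widehat\ell)\le3V/n$. If the kernels are reversible, then $\operatorname{Var}(\widehat\ell)\le2V/n$.*

*Proof* Attach to each $j$ an independent Poisson clock of rate $r_j$. Start from $\mathbf X_0\sim f$ and apply $K_j$ whenever clock $j$ rings. A ring has no effect when the current point lies outside $A_j$. By memorylessness, Steps 2 and 3 simulate this process with those rings omitted. Hence $O_i$ is distributed as $\int_0^1H(\mathbf X_u)\,du$.

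Given the ring times, the process applies $f$-invariant kernels in a fixed order. So the state has law $f$ at every time, and also just before every ring. This gives $\mathbb EO_i=\ell$ and the formula for the calls. The $O_i$ are independent, identically distributed and square integrable, so $\widehat{\operatorname{Var}}$ is unbiased.

The generator of the process is the bounded operator $L=\sum_jr_j(K_j-I)$. Let $D=-(L+L^*)/2$, so that $\langle\varphi,D\varphi\rangle=\mathcal E(\varphi)$ and $D1=0$. Put $h=H-\ell$ and $\psi=(I+D)^{-1}h$. The supremum in (7) is attained at $\psi$, and

$$V=\langle h,(I+D)^{-1}h\rangle=\|\psi\|^2+\mathcal E(\psi).$$

Define a seminorm $N$ on $L^2(f)$ by

$$N(g)^2=\mathbb E\Big(\int_0^1g(\mathbf X_u)\,du\Big)^2=2\int_0^1\langle g,z_u\rangle\,du,\qquad z_u=\int_0^ue^{sL}g\,ds.$$

Then $\operatorname{Var}(O_i)=N(h)^2$.

If the kernels are reversible, then $L=-D$. With $\mu$ the spectral measure of $h$ for $D$,

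$$N(h)^2=\int\frac{2(x-1+e^{-x})}{x^2}\,\mu(dx)\le\int\frac{2}{1+x}\,\mu(dx)=2V, \tag{8}$$

where the first integrand equals $1$ at $x=0$. The inequality holds because $(1+x)(x-1+e^{-x})=x^2-1+(1+x)e^{-x}\le x^2$.

In general, write $h=\psi+D\psi$. Jensen's inequality gives $N(\psi)\le\|\psi\|$. For $g=D\psi$ we have $z_u'=g+Lz_u$, and therefore

$$\langle g,z_u\rangle=\tfrac12\tfrac{d}{du}\|z_u\|^2+\mathcal E(z_u).$$

Since $z_0=0$, the number $b=\int_0^1\langle g,z_u\rangle\,du$ is at least $\int_0^1\mathcal E(z_u)\,du$. The Cauchy–Schwarz inequality for $\mathcal E$ now gives $b\le\sqrt{\mathcal E(\psi)\,b}$, so that $N(D\psi)^2=2b\le2\mathcal E(\psi)$. Thus $N(h)\le\|\psi\|+\sqrt{2\mathcal E(\psi)}\le\sqrt{3V}$. □

We shall bound $V$ as follows. Suppose that constants $a_0,a_j\ge0$ satisfy

$$\operatorname{Cov}_f(H,\varphi)\le\sqrt{a_0\operatorname{Var}_f(\varphi)}+\sum_j\sqrt{a_j\mathcal E_j(\varphi)}\qquad\text{for all }\varphi. \tag{9}$$

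Since $2\sqrt{ax}-rx\le a/r$, it follows from (7) that

$$V\le a_0+\sum_ja_j/r_j. \tag{10}$$

**Proposition 3.2** (Variance bound without mixing) *In the GS setting with reversible kernels,*

$$\frac{\operatorname{Var}(\widehat\ell)}{\ell^2}\le\sum_{t=0}^{T-1}\frac{v_t(1+\tau_t)}{n_t}.$$

*Proof* We may assume that every $\tau_t$ is finite. Since $f_{t+1}(\varphi)-f_t(\varphi)=f_t(g_t\varphi)$,

$$\operatorname{Cov}_f(I_{A_T},\varphi)=\ell\,\big(f_T(\varphi)-f_0(\varphi)\big)=\ell\sum_{t=0}^{T-1}f_t(g_t\varphi). \tag{11}$$

For $t\ge1$, the Cauchy–Schwarz inequality in the spectral representation of $K_t$ on $L^2(f_t)$, followed by (5), gives

$$f_t(g_t\varphi)^2\le\int\frac{\mu_t(d\lambda)}{1-\lambda}\cdot\frac{\mathcal E_t(\varphi)}{\ell_t}=\frac{v_t(1+\tau_t)}{2\ell_t}\,\mathcal E_t(\varphi).$$

Also $f(g_0\varphi)^2\le v_0\operatorname{Var}_f(\varphi)$. Hence (9) holds with $a_t=\ell^2v_t(1+\tau_t)/(2\ell_t)$ for $0\le t<T$. Now use (10) and $\operatorname{Var}(\widehat\ell)\le2V/n$. □

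*Remark 3.1* (Total effort) Suppose that $c_t\ge1/2$ and $\tau_t\le\tau$ for all $t$, and that the splitting is nearly critical, in the sense that $1/2\le r_t\ell_t\le2$. Then the relative variance is at most $2T(1+\tau)/n$ and the expected effort is at most $2nT$. Relative variance $\varepsilon^2\le1$ therefore costs $O(T^2\tau/\varepsilon^2)$ calls on average. The rates do not depend on $\tau$.

As in GS, the rates are an input. If $\tau$ is known, they can be found one level at a time. Given suitable $r_1,\dots,r_t$, estimate $\ell_{t+1}$ with $\varepsilon=1/4$, and let $1/r_{t+1}$ be the median of $O(\log(T/\eta))$ such estimates. By Chebyshev's inequality each estimate has relative error at most $1/2$ with probability at least $3/4$. So all stages succeed with probability at least $1-\eta$, and the expected effort up to completion or the first failure is $O(T^3\tau\log(T/\eta))$.

*Example 3.1* (Comparison with GS) Let $c_t=\varrho_t=1/10$. Suppose that $K_t$ stays put with probability $0.9$ and otherwise draws from $f_t$. Then $v_t=9$, $\tau_t\le19$ and $n_t=n$, so the clock estimator has relative variance at most $180T/n$.

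In GS, an initial point lies in $A_T$ with probability $10^{-T}$. At each stage, every copy of it leaves on average $m=\sum_{k=1}^{10}0.9^k>5.86$ further copies just by staying put. The second moment of its normalized contribution is therefore at least $10^{-T}(m/10)^{2(T-1)}$, and

$$\operatorname{Var}(\widehat\ell_{\rm GS})/\ell^2\ge(10\times3.4^{T-1}-1)/n.$$

For $T=30$, at equal expected effort, the relative variance is at most $5400/n$ for the clock estimator and at least $10^{16}/n$ for GS.

*Example 3.2* (Several modes) Proposition 3.1 remains useful when some $\tau_t$ are infinite. For $t<T$, partition $A_t$ into finitely many cells of positive probability, each contained in a cell of the previous level, with a single cell at level $0$. Assume mixing only within cells: for some $\delta\in(0,1]$ and all $1\le t<T$,

$$\mathcal E_t(\varphi)\ge\delta\sum_Cf(C)\operatorname{Var}_f(\varphi\mid C),$$

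where sums run over the cells of level $t$. Put $\chi_t=\sum_Cf_T(C)^2/f_t(C)$ and $p_t=\sum_Cf(A_T\mid C)I_C$, with $\chi_T=1$ and $p_T=I_{A_T}$.

The differences $p_{t+1}-p_t$ sum to $I_{A_T}-\ell$. Each vanishes outside $A_t$, has mean zero on every cell of level $t$, and has squared norm at most $\|p_{t+1}\|^2=\ell^2\chi_{t+1}/\ell_{t+1}$. Thus (9) holds with $a_t=\ell^2\chi_{t+1}/(\delta\ell_{t+1})$, and

$$\frac{\operatorname{Var}(\widehat\ell)}{\ell^2}\le\frac3\delta\sum_{t=0}^{T-1}\frac{\chi_{t+1}}{c_{t+1}\,n_t}.$$

## 4 Comparison with other unbiased estimators

We now show that $V$ also bounds the variance of competing estimators from below.

A *procedure* is a randomized algorithm that knows $H$ and the sets $A_j$, and has access to $f$ and the kernels only through calls. It may draw from $f$, or from $K_j(x,\cdot)$ for any $x\in A_j$ returned by an earlier call. It sees all returned points, chooses its calls and its stopping time adaptively, and outputs a number $Y\ge0$. We call it *valid* if it stops almost surely and satisfies $\mathbb EY=f(H)$ for every $f$ with $f(H)<\infty$ and all $f$-reversible kernels on the sets $A_j$.

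The clock algorithm, GS, fixed effort GS and waste-free SMC with fixed levels are all valid. A valid procedure may be tuned to one particular problem, provided that it remains unbiased for the others.

For the problem at hand, let $\nu_0$ be the expected number of draws from $f$, and let $\nu_j(B)$ be the expected number of calls to $K_j$ from points of $B$.

**Proposition 4.1** (Near-minimum variance) *Suppose that the kernels are reversible with spectra in $[\beta-1,1]$, where $0<\beta\le1$. Let $Y$ be the output of a valid procedure such that*

$$\nu_0\le n\qquad\text{and}\qquad\nu_j(B)\le nr_jf(B\cap A_j)\quad\text{for all }j,B. \tag{12}$$

*Then $\operatorname{Var}(Y)\ge\beta V/n$, and consequently*

$$\operatorname{Var}(\widehat\ell)\le\frac2\beta\operatorname{Var}(Y).$$

*For positive kernels the factor is $2$. In particular, in the GS setting with positive kernels, $\operatorname{Var}(\widehat\ell)\le2\operatorname{Var}(\widehat\ell_{\rm GS})$.*

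The proof uses a sequential information inequality in the spirit of Wolfowitz (1947). The usual regularity conditions are avoided by using $Y\ge0$ and a logarithmic test function, a device found in Honda and Takemura (2010). We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Lemma 4.1** (Information inequality) *Consider a valid procedure with $\nu_0<\infty$. Let $\varphi$ be bounded with $f(\varphi)=0$, and put $f^\epsilon=(1+\epsilon\varphi)f$. Suppose that for small $|\epsilon|$ there are $f^\epsilon$-reversible kernels $K_j^\epsilon$ on the sets $A_j$ such that*

$$\sum_j\int\nu_j(dx)\,\mathrm{KL}\big(K_j(x,\cdot)\,\|\,K_j^\epsilon(x,\cdot)\big)\le\tfrac12\epsilon^2\mathcal I+o(\epsilon^2).$$

*Then $\operatorname{Var}(Y)\ge2\operatorname{Cov}_f(H,\varphi)-\nu_0\operatorname{Var}_f(\varphi)-\mathcal I$.*

*Proof* We may assume $\operatorname{Var}(Y)<\infty$. Let $\mathbb P$ and $\mathbb P^\epsilon$ be the laws of the complete record of a run for the original and the perturbed problem. Apply the chain rule for $\mathrm{KL}$ to the first $k$ calls and let $k\to\infty$. Since $\mathrm{KL}(f\|f^\epsilon)=\frac12\epsilon^2\operatorname{Var}_f(\varphi)+O(\epsilon^3)$, this gives

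$$\mathrm{KL}(\mathbb P\|\mathbb P^\epsilon)\le\tfrac12\epsilon^2\big(\nu_0\operatorname{Var}_f(\varphi)+\mathcal I\big)+o(\epsilon^2). \tag{13}$$

Take $\epsilon=-\eta$ with $\eta>0$ small, and write $\sigma=\operatorname{Cov}_f(H,\varphi)$. By validity, the mean of $Y$ under $\mathbb P^\epsilon$ is $\ell'=\ell-\eta\sigma$. The variable $W=1+\eta(Y-\ell')$ is at least $1-\eta\ell'>0$ and has mean one under $\mathbb P^\epsilon$. Jensen's inequality therefore gives $\mathbb E\ln W\le\mathrm{KL}(\mathbb P\|\mathbb P^\epsilon)$.

For $0\le a<1$ and $y\ge-a$ we have $\ln(1+y)\ge y-y^2/(2(1-a))$. Hence

$$\mathbb E\ln W\ge\eta^2\sigma-\frac{\eta^2\big(\operatorname{Var}(Y)+\eta^2\sigma^2\big)}{2(1-\eta\ell')}.$$

Combine this with (13), divide by $\eta^2/2$, and let $\eta\downarrow0$. □

*Proof of Proposition 4.1* Fix a bounded $\varphi$ with $f(\varphi)=0$, and one kernel $K=K_j$. Let $Q(dx,dy)=f(dx)K(x,dy)$, which is symmetric. The function $\psi=(I+K)^{-1}\varphi$ belongs to $L^2(f)$ and has mean zero. If $\psi$ were bounded, then $(1+\epsilon\psi(x)+\epsilon\psi(y))\,Q(dx,dy)$ would be a symmetric probability measure with marginal $f^\epsilon$. In general we truncate $\psi$ and correct the marginal.

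Let $0<|\epsilon|$ and $|\epsilon|\sup|\varphi|\le1/2$. Let $\psi_\epsilon$ be $\psi$ clipped at $\pm1/(4|\epsilon|)$. Then

$$f(|\psi-\psi_\epsilon|)\le4|\epsilon|\,f\big(\psi^2I\{|\psi|>1/(4|\epsilon|)\}\big)=o(\epsilon). \tag{14}$$

Define

$$m=1+\epsilon(I+K)\psi_\epsilon,\qquad a=\min\Big\{1,\frac{1+\epsilon\varphi}{m}\Big\},$$

$$\rho(x,y)=\big(1+\epsilon\psi_\epsilon(x)+\epsilon\psi_\epsilon(y)\big)\,a(x)\,a(y).$$

The function $\rho$ is positive and symmetric, and $\int K(x,dy)\rho(x,y)\le a(x)m(x)\le1+\epsilon\varphi(x)$. Let $K^\epsilon(x,dy)$ be $K(x,dy)\rho(x,y)/(1+\epsilon\varphi(x))$, with the missing mass placed at $x$. This kernel is $f^\epsilon$-reversible, maps $A_j$ into itself and fixes all other points. Moreover,

$$0\le\mathrm{KL}\big(K(x,\cdot)\|K^\epsilon(x,\cdot)\big)\le k(x):=\ln(1+\epsilon\varphi(x))-\int K(x,dy)\ln\rho(x,y).$$

We expand $f(k)$ to second order. Both $m$ and $1+\epsilon\varphi$ are at least $1/2$, so

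$$|\ln a|\le2|m-1-\epsilon\varphi|=2|\epsilon|\,|(I+K)(\psi_\epsilon-\psi)|.$$

By (14), $f(|\ln a|)=o(\epsilon^2)$ and $\epsilon f(\psi_\epsilon)=o(\epsilon^2)$. Since $|\ln(1+y)-y|\le y^2$ for $|y|\le1/2$, dominated convergence gives

$$\iint Q(dx,dy)\ln\big(1+\epsilon\psi_\epsilon(x)+\epsilon\psi_\epsilon(y)\big)=-\frac{\epsilon^2}2\iint Q(dx,dy)\big(\psi(x)+\psi(y)\big)^2+o(\epsilon^2).$$

The integral on the right equals $2\langle\psi,(I+K)\psi\rangle=2\langle\varphi,(I+K)^{-1}\varphi\rangle$. Also $f(\ln(1+\epsilon\varphi))=-\frac12\epsilon^2\|\varphi\|^2+O(\epsilon^3)$. Therefore

$$f(k)=\frac{\epsilon^2}2\big\langle\varphi,(I-K)(I+K)^{-1}\varphi\big\rangle+o(\epsilon^2)\le\frac{\epsilon^2}{2\beta}\,\mathcal E_j(\varphi)+o(\epsilon^2).$$

By (12), Lemma 4.1 applies with $\mathcal I=n\mathcal E(\varphi)/\beta$. As $\nu_0\le n/\beta$, it yields

$$\operatorname{Var}(Y)\ge2\operatorname{Cov}_f(H,\varphi)-\frac n\beta\big(\operatorname{Var}_f(\varphi)+\mathcal E(\varphi)\big).$$

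Replace $\varphi$ by $\beta\varphi/n$ and take the supremum. The functional in (7) is continuous and is unchanged by adding constants, and bounded functions are dense. Hence $\operatorname{Var}(Y)\ge\beta V/n$. The remaining claims follow from Proposition 3.1 and (4). □

*Remark 4.1* (Systematic Gibbs sampling) A systematic sweep is in general not reversible, but GS with systematic sweeps is still covered. Regard each single-coordinate update at level $t$ as a separate positive kernel with rate $r_t$. For this family GS is a valid procedure that satisfies (12). So the clock estimator has at most twice its variance, with the same expected number of coordinate updates.

*Remark 4.2* (The factor two) The constant cannot be lowered for Algorithm 3.1 with general families. Take one kernel, with $A_1=\mathcal X$, $K_1(x,\cdot)=f$ and an integer rate $r$. By (8), $\operatorname{Var}(\widehat\ell)=2(r-1+e^{-r})\operatorname{Var}_f(H)/(nr^2)$. Averaging $H$ over $n$ chains of $r$ steps started from $f$ is valid and has variance $\operatorname{Var}_f(H)/(n(r+1))$. The ratio tends to $2$ as $r\to\infty$.

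Condition (12) excludes procedures that concentrate their calls on selected parts of $A_j$. To compete with these, allow the rates in Algorithm 3.1 to be bounded functions $r_j(x)\ge0$ that vanish outside $A_j$. In Step 3, accept the draw $y$ with probability $\min\{1,r_j(y)/r_j(x)\}$, and otherwise stay at $x$. For reversible kernels the generator is then bounded and self-adjoint, with Dirichlet form

$$\mathcal E^r(\varphi)=\frac12\sum_j\iint f(dx)K_j(x,dy)\min\{r_j(x),r_j(y)\}\big(\varphi(y)-\varphi(x)\big)^2.$$

The process is again stationary. So the estimators (6) are unbiased, $K_j$ is called $nf(r_j)$ times on average, and (8) holds with $\mathcal E^r$ in place of $\mathcal E$.

**Proposition 4.2** (Arbitrary allocation of effort) *Assume one of the following.*

(a) *Every $K_j$ is a Gibbs update, that is, a regular conditional distribution of $f$ given a sub-$\sigma$-field. Put $\alpha=2$.*

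(b) *Every $K_j$ is reversible and $K_j(x,\{x\})\ge1/2$ for all $x$. Put $\alpha=4$.*

*Let $Y$ be the output of any valid procedure with $\nu_0\le n$ and finite expected effort. For every $\eta>0$ there are bounded rate functions, depending on the problem, such that $nf(r_j)\le\nu_j(\mathcal X)$ for all $j$ and*

$$\operatorname{Var}(\widehat\ell)\le\alpha\operatorname{Var}(Y)+\eta.$$

*Proof* An $f$-invariant kernel preserves absolute continuity with respect to $f$. By induction on the number of calls, $\nu_j$ has a density $w_j$ with respect to $f$. Fix a bounded $\varphi$ with $f(\varphi)=0$. We treat one kernel at a time, drop the index $j$, and write $Q(dx,dy)=f(dx)K(x,dy)$ and $\Delta=\varphi(y)-\varphi(x)$.

In case (a), put $r=Kw/n$ and

$$K^\epsilon(x,dy)=K(x,dy)\,\frac{1+\epsilon\varphi(y)}{1+\epsilon K\varphi(x)}.$$

This is the corresponding Gibbs update for $f^\epsilon$. The divergence at $x$ is $\frac12\epsilon^2\big(K\varphi^2-(K\varphi)^2\big)(x)+O(\epsilon^3)$, uniformly in $x$. The conditional variance is measurable for the conditioning $\sigma$-field, so its integral against $w$ equals its integral against $Kw$. This integral is $\frac n2\iint r(x)\Delta^2\,dQ$. Since $r(x)=r(y)$ for $Q$-almost all $(x,y)$, summing over the kernels shows that Lemma 4.1 applies with $\mathcal I=n\mathcal E^r(\varphi)$.

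In case (b), put $r=w/n$ and write $K=(I+K')/2$, where $K'$ is a reversible Markov kernel. Let

$$s(x,y)=\frac{w(y)}{w(x)+w(y)}\,\Delta,\qquad s_\epsilon(x,y)=\frac{s(x,y)}{1+\epsilon\varphi(x)},\qquad\bar s_\epsilon(x)=\int K'(x,dy)\,s_\epsilon(x,y),$$

where the first fraction is read as $1/2$ if $w(x)=w(y)=0$. Define

$$K^\epsilon(x,dy)=\tfrac12\big(1+\epsilon s_\epsilon(x,y)\big)K'(x,dy)+\tfrac12\big(1-\epsilon\bar s_\epsilon(x)\big)\delta_x(dy).$$

For small $|\epsilon|$ this is a Markov kernel. It is $f^\epsilon$-reversible because $\varphi(x)+s(x,y)$ is symmetric. By the log-sum inequality, the divergence at $x$ is at most

$$-\tfrac12\int K'(x,dy)\ln(1+\epsilon s_\epsilon)-\tfrac12\ln(1-\epsilon\bar s_\epsilon)\le\epsilon^2\int K(x,dy)\,s(x,y)^2+O(\epsilon^3),$$

uniformly in $x$. Here the first-order terms cancel, and we have used $\bar s_\epsilon(x)^2\le\int K'(x,dy)s_\epsilon^2$ and $s(x,x)=0$. By the symmetry of $Q$,

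$$2\iint w(x)\,s^2\,dQ=\iint\frac{w(x)w(y)}{w(x)+w(y)}\,\Delta^2\,dQ\le\iint\min\{w(x),w(y)\}\,\Delta^2\,dQ.$$

So Lemma 4.1 applies with $\mathcal I=2n\mathcal E^r(\varphi)$.

In both cases $nf(r_j)=\nu_j(\mathcal X)$. Let $F$ be the functional in (7) with $\mathcal E^r$ in place of $\mathcal E$, and let $V_\infty$ be its supremum over bounded functions. Rescaling $\varphi$ in Lemma 4.1 gives $2V_\infty/n\le\alpha\operatorname{Var}(Y)$.

It remains to make the rates bounded. Let $F_M$ be the functional for the rates $\min\{r_j,M\}$, with maximum $V_M$ attained at $\varphi_M$, where $\|\varphi_M\|\le\|H-\ell\|$. Along a subsequence, $\varphi_M$ converges weakly to some $\varphi_\infty$. The functionals $F_M$ decrease to $F$. Each is concave and continuous, hence weakly upper semicontinuous. Thus, for every fixed $M$,

$$\lim_{M'\to\infty}V_{M'}\le\limsup_{M'\to\infty}F_M(\varphi_{M'})\le F_M(\varphi_\infty),$$

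and so $\lim_MV_M\le F(\varphi_\infty)$. Clipping $\varphi_\infty$ does not increase $\mathcal E^r$ and approximates it in $L^2(f)$, so $F(\varphi_\infty)\le V_\infty$. The truncated rates give $\operatorname{Var}(\widehat\ell)\le2V_M/n$, and it suffices to take $M$ large. □

## 5 Fixed splitting and fixed effort

In Example 3.1, GS could be repaired by *thinning*, that is, by replacing each $K_t$ with a power of itself. One might also hope that a fixed effort method satisfies (2). The next result shows that neither remedy works in general at polynomial cost.

**Proposition 5.1** (Exponential separation) *For all integers $T,C\ge2$ there is a problem in the GS setting with positive kernels, $c_t=1/2$ and $\tau_t\le2$, for which the following hold.*

1. *The clock estimator with $r_t=2^t$ has expected effort $nT$ and relative variance at most $3T/n$.*
2. *Every valid procedure that never makes more than $C$ calls has relative variance at least $2^T/(16C^2)$.*
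3. *For any splitting factors and thinning such that no line of descent contains more than $C$ kernel calls, GS has relative variance at least $\big(2^T/(16C)-1\big)/n$.*

*Proof* Let $f$ be uniform on $[0,1]$ and $A_t=[0,2^{-t}]$, so that $\ell=2^{-T}$. Put $q=1/C$ and $B=[0,q\ell]$. Let $G_t(x,\cdot)$ be uniform on $B$ if $x\in B$, and uniform on $A_t\setminus B$ if $x\in A_t\setminus B$. On $A_t$, define

$$K_t(x,\cdot)=(1-q)G_t(x,\cdot)+qf_t.$$

This is a mixture of projections, so it is positive. We call the second component a *refresh*.

We have $v_t=1$ and $b=f_t(B)\le q/2$. The function $G_tg_t$ equals $1$ on $B$ and $-b/(1-b)$ on $A_t\setminus B$. Hence the autocovariance of $g_t$ at lag $k\ge1$ is $(1-q)^kb/(1-b)$, and

$$\tau_t=1+\frac{2b(1-q)}{q(1-b)}\le2.$$

The first claim now follows from Proposition 3.2.

For the second claim, first run the procedure with the kernels $G_t$. If $\varphi$ is a multiple of $I_B-q\ell$, these kernels are also $f^\epsilon$-reversible, so Lemma 4.1 applies with $\mathcal I=0$. Optimizing the multiple gives

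$$\mathbb E(Y-\ell)^2\ge\frac{\operatorname{Cov}_f(I_{A_T},I_B)^2}{C\operatorname{Var}_f(I_B)}\ge\frac{q\ell(1-\ell)^2}{C}\ge\frac{\ell}{4C^2}.$$

Now run it with the kernels $K_t$, tossing in advance $C$ independent coins that decide which kernel calls are refreshes. With probability $(1-q)^C\ge1/4$ no coin selects a refresh. Given this event, the run has the same law as with the kernels $G_t$. So $\operatorname{Var}(Y)\ge\ell/(16C^2)$.

For the third claim, an initial point lies in $B$ with probability $q\ell$. Each of its potential final descendants is then retained if no refresh occurs on its line of descent, which has probability at least $1/4$. The expected number of potential final descendants is $r_{T-1}$. So the normalized contribution of the initial point has conditional mean at least $1/4$, and second moment at least $q\ell/16$. Subtract $\ell^2$ and divide by $n\ell^2$. □

## 6 Non-reversible kernels

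Proposition 3.1 holds without reversibility, but $V$ sees only the symmetric parts of the kernels. To obtain a bound in terms of the autocorrelations of $K_t$ itself, we add slower clocks that trigger longer runs. No time-reversed kernel has to be simulated.

**Algorithm 6.1** (Clock algorithm with long moves) The inputs are those of the GS setting.

1. *Number of scales.* Let $d$ be the smallest positive integer with $2^d\ge\sum_{t=1}^{T-1}r_t$.
2. *Estimation.* Run Algorithm 3.1 with the family $\big(A_t,\ K_t^{2^k},\ r_t/(d\,2^k)\big)$, where $1\le t<T$ and $0\le k<d$. A move with $K_t^{2^k}$ is made by $2^k$ successive calls to $K_t$.

**Proposition 6.1** (Variance bound for arbitrary invariant kernels) *For arbitrary invariant kernels, Algorithm* 6.1 *gives unbiased estimators of $\ell$ and of $\operatorname{Var}(\widehat\ell)$, has expected effort $n_t$ at level $t$, and satisfies*

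$$\frac{\operatorname{Var}(\widehat\ell)}{\ell^2}\le\Big(6+\frac32d^2\Big)\sum_{t=0}^{T-1}\frac{v_t\tau_t^*}{n_t}.$$

*If $r_t\ell_t\le2$ for all $t$, then $d=O(\log(T/\ell))$.*

*Proof* Unbiasedness and the effort follow from Proposition 3.1, and the last claim follows from $\sum_tr_t\le2T/\ell$. Assume that all $\tau_t^*$ are finite.

Fix $t\ge1$ and let $M_m=m^{-1}\sum_{i<m}K_t^i$, acting on $L^2(f_t)$. By Jensen's inequality, $f_t\big((M_mg_t)^2\big)\le v_t\tau_t^*/m$. Since $M_m-M_{2m}=\frac12(I-K_t^m)M_m$,

$$g_t=\sum_{k=0}^{d-1}\tfrac12\big(I-K_t^{2^k}\big)M_{2^k}g_t+M_{2^d}g_t.$$

Any contraction $P$ of a real Hilbert space satisfies $\|(I-P^*)\varphi\|^2\le2\langle\varphi,(I-P)\varphi\rangle$. Also, $M_{2^d}g_t$ has mean zero under $f_t$, and $\operatorname{Var}_{f_t}(\varphi)\le\operatorname{Var}_f(\varphi)/\ell_t$. Writing $\mathcal E_{t,k}$ for the Dirichlet form of $K_t^{2^k}$, we obtain

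$$f_t(g_t\varphi)\le\sum_{k=0}^{d-1}\sqrt{\frac{v_t\tau_t^*}{2^{k+1}\ell_t}\,\mathcal E_{t,k}(\varphi)}+\sqrt{\frac{v_t\tau_t^*}{2^d\ell_t}\operatorname{Var}_f(\varphi)}.$$

Put $\Sigma=\sum_{t=1}^{T-1}v_t\tau_t^*/(r_t\ell_t)$. By the Cauchy–Schwarz inequality and the choice of $d$,

$$\sum_{t=1}^{T-1}\sqrt{\frac{v_t\tau_t^*}{2^d\ell_t}}\le\sqrt\Sigma.$$

In view of (11), condition (9) holds with

$$a_0=2\ell^2(v_0+\Sigma),\qquad a_{t,k}=\frac{\ell^2v_t\tau_t^*}{2^{k+1}\ell_t}.$$

Then (10) gives $V\le2\ell^2(v_0+\Sigma)+\frac12\ell^2d^2\Sigma$. The result follows from $\operatorname{Var}(\widehat\ell)\le3V/n$. □

## 7 Conclusions and open problems

With the inputs and the expected effort of GS, the clock estimator keeps both unbiasedness properties proved by Botev and Kroese. For reversible kernels, its variance is controlled by the autocorrelation times of the level indicators alone. For positive kernels, no valid procedure with the same allocation of effort has less than half its variance. Its effort is random, and Proposition 5.1 shows that no valid procedure with a fixed polynomial budget can satisfy (2).

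The lower bounds concern nonnegative black-box estimators. They do not restrict methods that exploit a formula for $f$ or $S$, such as importance sampling. Three questions remain open here:

- Can a single valid procedure achieve a constant below $2$ in Proposition 4.1 for all positive kernels?
- Is the factor $d^2$ in Proposition 6.1 necessary?
- Can the state-dependent rates of Proposition 4.2 be learned at moderate cost?

## References

Au, S.K., Beck, J.L.: Estimation of small failure probabilities in high dimensions by subset simulation. Probab. Eng. Mech. **16**, 263–277 (2001)

Berg, B.A., Neuhaus, T.: Multicanonical ensemble: a new approach to simulate first-order phase transitions. Phys. Rev. Lett. **68**, 9–12 (1992)

Bertazzi, A., Vasdekis, G.: Sampling with time-changed Markov processes. arXiv:2501.15155 (2025)

Birge, J.R., Chang, C., Polson, N.G.: Split sampling: expectations, normalisation and rare events. arXiv:1212.0534 (2012)

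Botev, Z.I., Kroese, D.P.: Efficient Monte Carlo simulation via the generalized splitting method. Stat. Comput. **22**, 1–16 (2012)

Botev, Z.I., L'Ecuyer, P.: Sampling conditionally on a rare event via generalized splitting. INFORMS J. Comput. **32**, 986–995 (2020)

Bréhier, C.-E., Gazeau, M., Goudenège, L., Lelièvre, T., Rousset, M.: Unbiasedness of some generalized adaptive multilevel splitting algorithms. Ann. Appl. Probab. **26**, 3559–3601 (2016)

Cérou, F., Del Moral, P., Guyader, A.: A nonasymptotic theorem for unnormalized Feynman–Kac particle models. Ann. Inst. Henri Poincaré Probab. Stat. **47**, 629–649 (2011)

Dau, H.-D., Chopin, N.: Waste-free sequential Monte Carlo. J. R. Stat. Soc. B **84**, 114–148 (2022)

Geyer, C.J., Thompson, E.A.: Annealing Markov chain Monte Carlo with applications to ancestral inference. J. Am. Stat. Assoc. **90**, 909–920 (1995)

Greenwood, P.E., McKeague, I.W., Wefelmeyer, W.: Information bounds for Gibbs samplers. Ann. Stat. **26**, 2128–2156 (1998)

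Guo, W., Tao, M., Chen, Y.: Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond. In: International Conference on Learning Representations (2026). arXiv:2502.04575

Honda, J., Takemura, A.: An asymptotically optimal bandit algorithm for bounded support models. In: Proceedings of the 23rd Conference on Learning Theory (2010)

Kahn, H., Harris, T.E.: Estimation of particle transmission by random sampling. National Bureau of Standards Applied Mathematics Series (1951)

Kipnis, C., Varadhan, S.R.S.: Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. Commun. Math. Phys. **104**, 1–19 (1986)

Komorowski, T., Landim, C., Olla, S.: Fluctuations in Markov Processes. Springer, Berlin (2012)

Le Fay, Y., Chopin, N., Vihola, M.: On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352 (2026)

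Lee, A., Whiteley, N.: Variance estimation in the particle filter. Biometrika **105**, 609–625 (2018)

Schweizer, N.: Non-asymptotic error bounds for sequential MCMC methods in multimodal settings. arXiv:1205.6733 (2012)

Wolfowitz, J.: The efficiency of sequential estimates and Wald's equation for sequential processes. Ann. Math. Stat. **18**, 215–230 (1947)
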